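# The price of learning the robustness parameter in Bayesian pseudo-Huber regression with serially correlated errors and predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines worst-case contraction rates for scaled pseudo-Huber (SPH) regression when the parameter $\alpha$, which moves the loss between $\ell_1$ and $\ell_2$, is given a prior. Chakraborty, Khare and Michailidis (2024) recommend a gamma hyperprior, and establish the rate $\alpha_n\sqrt{p/n}$ for a deterministic sequence $\alpha_n$. We show that no polynomial rate survives this hyperprior, even for bounded independent errors.

We assume a weak ridge prior, $p\to\infty$ with $p=o(n)$, and Gaussian predictors that are independent of the errors and have a well-conditioned joint covariance. Write $L=\log(n/p)$. In the model without intercept or scale parameter, the worst-case rate is $L^{-3/2}$ for errors bounded by one, and $L^{-1/2}$ for stationary ergodic errors without moment conditions. The first lower bound persists with a learned scale and, if $\log n=o(p)$, with an intercept. Without these two parameters, and for stationary ergodic errors bounded away from zero, the exact rate is $\min\{e^{2m_n}\sqrt{p/n},L^{-1/2}\}$, where $m_n$ is the mean absolute error. In the same model, a fixed hyperprior yields the rate $\sqrt{p/n}$ for every stationary ergodic error process if and only if its support stays away from the $\ell_1$ endpoint.

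## 1 Introduction

Robust losses come with a tuning parameter, and the appropriate value depends on an error distribution that is rarely known. The natural Bayesian response is to assign that parameter a prior. This paper asks which guarantees remain after doing so.

Consider the linear model
$$
y_i=x_i^T\beta_0+\epsilon_i,\qquad 1\le i\le n, \tag{1}
$$
where $x_i\in\mathbb R^p$ and both sequences may be serially dependent. Chakraborty, Khare and Michailidis (2024), henceforth CKM, base inference on the SPH loss
$$
\ell_\alpha(t)=s_\alpha\{\rho_\alpha(t)-\alpha\},\qquad \rho_\alpha(t)=\sqrt{\alpha^2+t^2},\qquad s_\alpha=\sqrt{1+\alpha^2}. \tag{2}
$$
It tends to $t^2/2$ as $\alpha\to\infty$, and the factor $s_\alpha$ is designed so that it tends to $|t|$ as $\alpha\to0$. Their Theorem 2 gives contraction at rate $\alpha_n\sqrt{p/n}$ for deterministic $\alpha_n\to\infty$. The only condition on the marginal error law is a finite first moment. Their methodology and experiments, however, use a gamma prior on $\alpha^2$, which the theorem does not cover.

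We briefly review related work. Park and Casella (2008) proposed the pseudo-Huber, or hyperbolic, working likelihood for the Bayesian lasso. Kawakami and Hashimoto (2023) and De and Ghosh (2024) learn its shape hierarchically. On the frequentist side, Sun et al. (2020) calibrate the Huber parameter to the available moments, and Bellec and Koriyama (2023) select it by estimating the risk. For independent Gaussian predictors, d'Orsi et al. (2021) show that a fixed Huber loss attains the rate $\sqrt{p/n}$ whenever a constant fraction of the errors lies in $[-1,1]$. We are not aware of earlier worst-case rates for the hierarchical posterior.

The *first contribution* is a sharp limit on extending the result of CKM. There is a symmetric density on $[-1,1]$ such that, for independent errors drawn from it, the hierarchical posterior is only logarithmically close to $\beta_0$ along a subsequence. Least squares attains $\sqrt{p/n}$ on the same data. Theorems 1 and 2 show that the exact worst-case power of the logarithm is $-3/2$.

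The *second contribution* is the exact rate for every stationary ergodic error process bounded away from zero (Theorem 3). It depends exponentially on the mean absolute error. For two-sided Pareto errors of index one, the exponent of $n$ in the rate varies continuously with the scale of the errors.

The *third contribution* is a characterization of the fixed hyperpriors that retain the rate $\sqrt{p/n}$ for all stationary ergodic errors (Theorem 4). They are exactly those that exclude a neighborhood of $\alpha=0$. The ability to reach the $\ell_1$ loss is therefore incompatible with a parametric rate for all error laws.

All results concern ridge priors and Gaussian predictors, and only Theorem 1 covers an intercept or a scale parameter. Section 2 specifies the model and Section 3 states the results. Proofs are in the Supplement.

**Notation:** We write
$$
\delta=\sqrt{p/n},\qquad L=\log(n/p),\qquad m_n=\frac1n\sum_{i=1}^n|\epsilon_i|,\qquad g=\operatorname{ess\,inf}|\epsilon_1|.
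$$
Thus $\delta=e^{-L/2}$. The data generating law is $P_0$, with expectation $E_0$. A statement holds *a posteriori* if its posterior probability tends to one in $P_0$-probability. The positive constants $c,C$ do not depend on $n$ and may change between lines.

## 2 Hierarchical SPH regression

The working error density associated with (2) is
$$
f_\alpha(t)=\tfrac12\exp\{B(\alpha)-s_\alpha\rho_\alpha(t)\},\qquad B(\alpha)=-\log\{\alpha K_1(\alpha s_\alpha)\},
$$
where $K_1$ is the modified Bessel function of the second kind (CKM, Proposition 1 and its proof).

### 2.1 Specification of the prior distributions

In the *basic model*, $\beta$ has a ridge prior with $\tau=\tau_n>0$. The hyperprior $\nu$ is a probability measure on $(0,\infty)$ that does not depend on $n$. The posterior is
$$
\Pi(d\beta,d\alpha\mid Y)\propto\prod_{i=1}^n f_\alpha(y_i-x_i^T\beta)\;e^{-\tau^2\|\beta\|^2}\,d\beta\,\nu(d\alpha).
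$$

In the *extended model*, the $i$th likelihood factor is $\sigma^{-1}f_\alpha\{(y_i-\mu-x_i^T\beta)/\sigma\}$. The scale $\sigma$ has an arbitrary fixed proper prior on $(0,\infty)$, possibly a point mass. The intercept $\mu$ is either zero or has a fixed normal prior. All priors are independent.

### 2.2 How the data locate $\alpha$

At $\beta_0$, the average negative log-likelihood of the basic model, relative to the Laplace density, is
$$
D(\alpha)=(s_\alpha-1)m_n+\frac{s_\alpha}{n}\sum_{i=1}^n\chi_\alpha(|\epsilon_i|)-B(\alpha),\qquad \chi_\alpha(t)=\rho_\alpha(t)-t. \tag{3}
$$
The following informal calculation motivates the results. For small $\alpha$,
$$
D(\alpha)\approx\frac{\alpha^2}{2}\Big\{\frac1n\sum_{i=1}^n\Big(|\epsilon_i|+\frac1{|\epsilon_i|}\Big)-\log\frac1\alpha+\text{constant}\Big\}.
$$
Large errors and small errors both make the preferred $\alpha$ exponentially small. That value may lie far below every $|\epsilon_i|$, in which case the loss has almost no curvature at the observed errors.

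## 3 Contraction rates for hierarchical SPH regression

We use the following conditions.

- **Assumption A1.** $p=p_n\to\infty$ and $p=o(n)$.
- **Assumption A2.** The predictors are centered, jointly Gaussian and independent of the errors, with common covariance $\Sigma=\Sigma_n$. The covariance of the stacked vector $(x_1^T,\dots,x_n^T)^T$ has eigenvalues bounded away from zero and infinity, uniformly in $n$.
- **Assumption A3.** The errors are the first $n$ terms of a fixed strictly stationary ergodic sequence.
- **Assumption A4.** $\tau^2(1+\|\beta_0\|)=o(\sqrt{np})$.
- **Assumption A5.** For some $b_0>0$ and all small $t>0$, $\nu([t,2t])\ge t^{b_0}$.

Assumption A2 follows from the predictor conditions in Theorem 2 of CKM. Assumption A4 holds for fixed $\tau$ and uniformly bounded coefficients. Every gamma prior on $\alpha^2$ satisfies A5. We measure error by
$$
d(\beta)=\|\Sigma^{1/2}(\beta-\beta_0)\|,
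$$
which under A2 is within constant factors of $\|\beta-\beta_0\|$.

### 3.1 Worst-case rates

**Theorem 1** (*Logarithmic lower bound for bounded errors*). Assume A1, A2, A4 and A5, in either the basic or the extended model. If an intercept is included, assume also that $\log n=o(p)$.

(a) There are $c>0$ and symmetric densities on $[-1,1]$, one for each $n$, such that for iid errors from them, $d(\beta)\ge cL^{-3/2}$ a posteriori.

(b) For every positive sequence $\omega_n\to0$, there is a single symmetric density on $[-1,1]$ such that for iid errors from it, $d(\beta)\ge\omega_nL^{-3/2}$ a posteriori along a subsequence.

In the basic model both statements are sharp.

**Theorem 2** (*Upper bounds*). Assume A1–A4 in the basic model, and fix $\eta>0$.

(a) For every $\nu$, $d(\beta)\le(g+\eta)L^{-1/2}$ a posteriori.

(b) If A5 holds and $E_0|\epsilon_1|<\infty$, then $d(\beta)\le\eta L^{-3/2}$ a posteriori. With $\eta=40$, this remains true when A3 is replaced by $\max_i|\epsilon_i|\le1$, the error law being allowed to depend on $n$.

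(c) Suppose that the errors are strongly mixing with summable coefficients, and that $P_0(|\epsilon_1|\le t)\ge ct$ for some $c>0$ and all $t\in(0,1]$. Then, for every $\nu$, $d(\beta)\le C\sqrt{p/n}$ a posteriori.

*Remark.* The errors in Theorem 1 satisfy all the error assumptions of CKM. Their theorem is not contradicted, since it treats $\alpha$ as deterministic. The density in Theorem 1(b) is unbounded and has gaps accumulating at zero. Some irregularity at zero is needed in the basic model, by Theorem 2(c). That result covers the marginal error laws simulated by CKM, including the Cauchy law.

### 3.2 Exact rates for errors bounded away from zero

**Theorem 3** (*Exponential dependence on the mean absolute error*). Assume A1–A5 in the basic model, and let $g>0$. Put
$$
r_n^*=\min\big\{e^{2m_n}\sqrt{p/n},\;L^{-1/2}\big\}.
$$
Then $cr_n^*\le d(\beta)\le Cr_n^*$ a posteriori. If $e^{2m_n}\delta\sqrt L\to\infty$ in probability, then for every $\eta>0$,
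$$
|\sqrt L\,d(\beta)-g|\le\eta\quad\text{a posteriori.}
$$

By the ergodic theorem, such errors give the rate $\sqrt{p/n}$ if and only if $E_0|\epsilon_1|<\infty$. The next result shows in particular that the constant in Theorem 2(a) is attained.

**Corollary 1** (*Pareto errors*). In Theorem 3, let $p\asymp n^b$ with $0<b<1$. Let the errors be iid with $P_0(|\epsilon_1|>t)=(g/t)^\lambda$ for $t\ge g$. A posteriori, $d(\beta)$ behaves as follows.

| Error law | Size of $d(\beta)$ |
|---|---|
| $\lambda>1$ | of order $n^{-(1-b)/2}$ |
| $\lambda=1$ and $g<(1-b)/4$ | $n^{2g-(1-b)/2}\,e^{O_P(1)}$ |
| $\lambda=1$ and $g\ge(1-b)/4$, or $\lambda<1$ | $(g+o(1))/\sqrt{(1-b)\log n}$ |

### 3.3 Hyperpriors that retain the parametric rate

**Theorem 4** (*A dichotomy for the hyperprior*). Assume A1, A2 and A4 in the basic model.

(a) If $\nu((0,t])=0$ for some $t>0$, then for every error process satisfying A3 there is a constant $C$ such that $d(\beta)\le C\sqrt{p/n}$ a posteriori.

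(b) Otherwise, there is a symmetric density such that, for iid errors from it and every $\eta>0$, $|\sqrt L\,d(\beta)-1|\le\eta$ a posteriori.

*Remark.* Part (a) covers any fixed $\alpha$, as well as a gamma hyperprior truncated away from zero. Compared with Theorem 2 of CKM, it has no diverging factor $\alpha_n$ and no moment condition, and it replaces $p\log p=o(n)$ by $p=o(n)$. Our condition on $\tau$ is stronger than theirs, and we use ergodicity in place of their covariance condition. Part (b) shows that no amount of decay of $\nu$ near zero can substitute for truncation.

*Remark.* Several ingredients have precedents. Misspecified posteriors concentrate near Kullback–Leibler minimizers (Berk, 1966), and learning a nuisance error model can harm inference (Diaconis and Freedman, 1986; Grünwald and van Ommen, 2017). Knight (1998) derived nonstandard rates for fixed-dimensional $\ell_1$ regression with errors that are irregular at zero. The task here is to determine how closely the learned loss approaches $\ell_1$, and what this costs in growing dimension. Our upper bounds condition on the errors and balance the score against local curvature, as in d'Orsi et al. (2021) and CKM.

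## 4 Concluding Remarks

Under the assumptions above, a gamma hyperprior makes the worst-case rate of SPH regression logarithmic. In the basic model, truncating the hyperprior at any fixed positive value restores the rate $\sqrt{p/n}$ for every stationary ergodic error process. Only the range of the slice-sampling step for $\alpha$ has to change. We have not proved upper bounds for the extended model, and we have not studied spike-and-slab priors.

## References

- Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.
- Bellec, P. C. and Koriyama, T. (2023). Error estimation and adaptive tuning for unregularized robust M-estimator. arXiv:2312.13257.
- Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 51–58.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
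- Chakraborty, S., Khare, K. and Michailidis, G. (2024). A generalized Bayesian approach for high-dimensional robust regression with serially correlated errors and predictors. arXiv:2412.05673.
- De, S. and Ghosh, J. (2024). Robust Bayesian model averaging for linear regression models with heavy-tailed errors. arXiv:2407.16366.
- Diaconis, P. and Freedman, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* 14, 68–87.
- d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*. arXiv:2009.14774.
- Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Anal.* 12, 1069–1103.
- Kawakami, J. and Hashimoto, S. (2023). Approximate Gibbs sampler for Bayesian Huberized lasso. arXiv:2204.00237.
- Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26, 755–770.
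- Park, T. and Casella, G. (2008). The Bayesian lasso. *J. Amer. Statist. Assoc.* 103, 681–686.
- Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115, 254–265.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Supplement

Throughout, $n$ is large, and inequalities involving the data hold on events of probability tending to one. Remainder terms are uniform over the stated parameter ranges. We write $Z$ for a standard normal variable and $V_p$ for the volume of the unit ball in $\mathbb R^p$.

## S.1 Technical Developments

Let $\epsilon_i=\xi_ie_i$ with $\xi_i\in\{-1,1\}$ and $e_i\ge0$. Define
$$
z_i=\xi_i\Sigma^{-1/2}x_i,\qquad \bar z=\frac1n\sum_i z_i,\qquad u=\Sigma^{1/2}(\beta-\beta_0),\qquad F_n(t)=\frac1n\#\{i:e_i\le t\}.
$$
Then $d(\beta)=\|u\|$. Given the errors, each $z_i$ is standard normal. Their stacked vector is Gaussian with covariance between $\kappa^{-1}I$ and $\kappa I$, for a constant $\kappa$.

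Put $t_i=e_i-\xi_i\mu-z_i^Tu$ and $N(\alpha)=\log\int e^{-\ell_\alpha}$. With respect to Lebesgue measure in $u$ and the priors of the other parameters, the posterior density is proportional to $e^{-nQ}$, where
$$
\begin{aligned}
Q&=\log\sigma+N(\alpha)+\frac1n\sum_i\ell_\alpha(t_i/\sigma)+\operatorname{pen}(u)\\
&=\log(2\sigma)-B(\alpha)+\frac{s_\alpha}n\sum_i\rho_\alpha(t_i/\sigma)+\operatorname{pen}(u).
\end{aligned}\tag{S.1}
$$
Here $\operatorname{pen}(u)=\tau^2(\|\beta\|^2-\|\beta_0\|^2)/n$ is convex. By A2 and A4, $\operatorname{pen}(u)\ge-o(\delta)\|u\|$ for all $u$, and $|\operatorname{pen}(u)|\le o(\delta)\|u\|$ for $\|u\|\le1$.

The function $\chi_\alpha$ is positive and decreasing on $\mathbb R$. It satisfies
$$
\frac{\alpha^2}{\alpha+2t}\le\chi_\alpha(t)\le\min\Big\{\alpha,\frac{\alpha^2}{2t}\Big\},\qquad t\ge0. \tag{S.2}
$$

### S.1.1 The loss and the predictors

**Lemma S1.**

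(a) For all $\alpha$, $\ell_\alpha(t)\ge(|t|-1)_+$. If $\alpha\ge A\ge1$, then $\ell_\alpha(t)\ge A(|t|-A)$.

(b) $\log2+\frac12\log\{1+\alpha/(2s_\alpha)\}\le N(\alpha)\le\log4$.

(c) On each bounded interval $(0,A]$, $B(\alpha)=\frac12\alpha^2\log(1/\alpha)+O(\alpha^2)$.

*Proof.* For $\alpha\le1$ we have $\ell_\alpha(t)\ge|t|-\alpha$. In general $\ell_\alpha(t)\ge\alpha t^2/\{\rho_\alpha(t)+\alpha\}$. The last expression increases in $\alpha$ and equals $A\{\rho_A(t)-A\}$ at $\alpha=A$. This proves (a), and integration gives the upper bound in (b).

Let $X$ be standard exponential and $\vartheta=\alpha/s_\alpha<1$. Inverting $\ell_\alpha$ on $[0,\infty)$ and applying Jensen's inequality to the Euclidean norm,
$$
\tfrac12e^{N(\alpha)}=E\,\ell_\alpha^{-1}(X)=E\sqrt{(1-\vartheta^2)X^2+2\vartheta X}\ge\sqrt{1-\vartheta^2+\pi\vartheta/2}\ge\sqrt{1+\vartheta/2}.
$$
Part (c) follows from continuity and the expansion $xK_1(x)=1+\frac12x^2\log x+O(x^2)$ as $x\to0$ (Abramowitz and Stegun, 1964, 9.6.11). $\square$

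We use three standard facts.

- An $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$. It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2a^2)}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6).
- The unit sphere has a $\delta$-net of size at most $(3/\delta)^p$ (Vershynin, 2018, Corollary 4.2.13).
- If the increment variances of one centered Gaussian process are bounded by those of another, then so is its expected supremum (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11).

**Lemma S2.** Assume A1 and A2. Suprema over $v$ are over the unit sphere.

(a) $\sup_v n^{-1}\sum_i(z_i^Tv)^2\le4$ and $\|\bar z\|\ge c\delta$.

(b) Let $\phi_1,\dots,\phi_n$ be 1-Lipschitz functions, possibly depending on $n$ and the errors. With probability at least $1-4e^{-pL}$,
$$
\sup_v\Big|\Big\{\frac1n\sum_i\phi_i(z_i^Tv)^2\Big\}^{1/2}-\Big\{\frac1n\sum_iE_Z\phi_i(Z)^2\Big\}^{1/2}\Big|\le C\delta\sqrt L.
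$$

(c) For fixed $\theta>1$, $\sup_vn^{-1}\sum_i(z_i^Tv-\theta\sqrt L)_+=o_P(\delta)$.

(d) Let $\mathcal W\subset[0,\infty)^n$ depend only on the errors, be totally ordered coordinatewise, and have $w_*=\sup_{w\in\mathcal W}\|w\|<\infty$. Then $\sup_{w\in\mathcal W}\|\sum_iw_iz_i\|\le Cw_*\sqrt p$.

*Proof.* Condition on the errors. For fixed $v$, the quantity $\Phi(v)=\{n^{-1}\sum_i\phi_i(z_i^Tv)^2\}^{1/2}$ is a $\sqrt{\kappa/n}$-Lipschitz function of a standard Gaussian vector. Its mean is therefore within $\sqrt{\kappa/n}$ of $\{E\Phi(v)^2\}^{1/2}$. A $\delta$-net has at most $e^{pL}$ points. Concentration at deviation $2\delta\sqrt{\kappa L}$ proves the bound in (b) on the net, except with probability $2e^{-pL}$.

For $\phi_i(x)=x$, the supremum of $\Phi$ is at most $(1-\delta)^{-1}$ times its maximum on the net. This gives the first claim in (a). On that event, every $\Phi$ is 2-Lipschitz in $v$, which completes (b). The second claim in (a) holds because $\kappa n\|\bar z\|^2$ stochastically dominates a $\chi_p^2$ variable.

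For (c), take $\phi_i(x)=(x-\theta\sqrt L+1)_+$. Then $\phi_i(x)^2\ge(x-\theta\sqrt L)_+$, and $E\phi_i(Z)^2\le e^{-(\theta\sqrt L-1)^2/2}=o(\delta)$. Since $\delta^2L=o(\delta)$, the claim follows from (b).

For (d), the ordering gives $\|w-w'\|^2\le\big|\|w\|^2-\|w'\|^2\big|$. The increment variances of $\sum_iw_iz_i^Tv$ are thus at most
$$
2\kappa\big\{\big|\|w\|^2-\|w'\|^2\big|+w_*^2\|v-v'\|^2\big\}.
$$
These are the increment variances of $\sqrt{2\kappa}\{W(\|w\|^2)+w_*\zeta^Tv\}$, where $W$ is Brownian motion and $\zeta$ is an independent standard Gaussian vector. The expected supremum is therefore at most $\sqrt{2\kappa}\,w_*(1+\sqrt p)$. The supremum is $\sqrt\kappa\,w_*$-Lipschitz, so concentration and $p\to\infty$ finish the proof. $\square$

### S.1.2 The posterior in the basic model

In this subsection we assume A1, A2 and A4. We also assume that $F_n(M)\ge1/2$ with probability tending to one, for some constant $M$. This holds under A3 and for errors bounded by one.

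Let $H_\alpha(u)=n^{-1}\sum_i\ell_\alpha(e_i-z_i^Tu)$ and $\bar\alpha=\min(\alpha,1)$. Define the convex function
$$
G_\alpha(u)=Q(\alpha,u)-Q(\alpha,0)=-S_\alpha^Tu+R_\alpha(u)+\operatorname{pen}(u).
$$
Here
$$
S_\alpha=\frac1n\sum_i\ell_\alpha'(e_i)z_i,\qquad R_\alpha(u)=\frac1n\sum_i\Delta_\alpha(e_i,z_i^Tu),\qquad \Delta_\alpha(e,w)=\int_0^w\{\ell_\alpha'(e)-\ell_\alpha'(e-x)\}\,dx.
$$
The function $\Delta_\alpha(e,\cdot)$ is nonnegative and increases as $w$ moves away from zero. For $w>e\ge0$ it is at least $\ell_\alpha(w-e)$. Hence
$$
\Delta_\alpha(e,w)\ge(w-e-\alpha)_+. \tag{S.3}
$$

Also $\ell_\alpha''(t)=s_\alpha\alpha^2/\rho_\alpha(t)^3\ge\bar\alpha^2(1+t^2)^{-3/2}$. Thus $\Delta_\alpha(e,w)\ge c\bar\alpha^2\min(|w|,1)^2$ for $0\le e\le M$. Lemma S2(b), with $\phi_i(x)=1\{e_i\le M\}\min(|x|,1)$, gives
$$
R_\alpha(u)\ge c\bar\alpha^2\|u\|^2\qquad\text{for all }\alpha>0,\ \|u\|\le1. \tag{S.4}
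$$

**Lemma S3.** There are constants $A\ge1$ and $A'$ such that the set
$$
\mathcal A=(0,A]\cup\{\alpha>A:H_\alpha(0)\le A'\}
$$
contains $\alpha$ a posteriori, and $\sup_{\alpha\in\mathcal A}\|S_\alpha\|\le C\delta$. If $m_n>A+A'/A$, then $\mathcal A=(0,A]$.

*Proof.* Apply Lemma S2(b) with $\phi_i(x)=\min\{(-x-1)_+,1\}$. For every $u$, at least $cn$ indices satisfy $z_i^Tu\le-\|u\|$. Since $e_i\ge0$, it follows that $H_\alpha(u)\ge c\ell_\alpha(\|u\|)$.

The loss is an increasing concave function of $t^2$ that vanishes at zero. Hence $\ell_\alpha(a+b)\le2\ell_\alpha(a)+2\ell_\alpha(b)$, and $n^{-1}\sum_i\ell_\alpha(z_i^Tu)\le4\ell_\alpha(\|u\|)$ by Lemma S2(a). Consequently $H_\alpha(0)\le2H_\alpha(u)+8\ell_\alpha(\|u\|)$. With Lemma S1(a), these bounds give a constant $c_1\in(0,1]$ such that
$$
H_\alpha(u)\ge c_1\{H_\alpha(0)+\|u\|-1\}.
$$

Choose $A_0\ge1$ with $\nu((0,A_0])>0$, and put $A=4A_0/c_1$. For $\alpha>A$, Lemma S1(a) gives $m_n\le A+H_\alpha(0)/A$. This proves the last assertion. It also shows that, for $\alpha\notin\mathcal A$,
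$$
Q(\alpha,u)\ge2A_0m_n+c_1A'/2+c_1\|u\|/2-C.
$$
For $\alpha\le A_0$ and $\|u\|\le1$, we have $Q(\alpha,u)\le2A_0m_n+C$. Neither constant $C$ depends on $A'$. Since $\int e^{-nc_1\|u\|/2}du=p!\,(nc_1/2)^{-p}V_p\le V_p$, a large $A'$ gives $\Pi(\alpha\notin\mathcal A\mid Y)\le Ce^{-n}$.

For the score, apply Lemma S2(d) twice. When $\alpha\le A$, use the weights $e_i/\rho_\alpha(e_i)\le1$, which decrease in $\alpha$, and note that $s_\alpha\le2A$. On the rest of $\mathcal A$, use $\alpha e_i/\rho_\alpha(e_i)$. These weights increase in $\alpha$, their squares are at most $2\ell_\alpha(e_i)$, and $s_\alpha\le2\alpha$. $\square$

**Lemma S4.**

(a) A posteriori, $G_\alpha(u)\le\min G_\alpha+2\delta^2$.

(b) Fix $\theta,\gamma>0$ with $\gamma+\theta^2<1$, and let $r=r_n\in[L^{-2},1]$ be deterministic. On the event $F_n(\theta r\sqrt L)\ge\delta^\gamma$, we have $\|u\|\le r$ a posteriori.

(c) A posteriori, $\|u\|\le\min\{1,C\delta/\bar\alpha^2\}$.

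*Proof.* Part (a) is the standard dilation bound for log-concave densities. Let $\hat u$ minimize $G_\alpha$. If $u$ violates the bound, convexity gives $G_\alpha\{(u+\hat u)/2\}\le G_\alpha(u)-\delta^2$. By a change of variables, the set of such $u$ has conditional posterior probability at most $2^pe^{-p}$ given $\alpha$.

Since $G_\alpha$ is convex and vanishes at zero, any $u$ satisfying (a) lies inside every centered sphere on which $G_\alpha>2\delta^2$. On $\mathcal A$ we have $G_\alpha(u)\ge R_\alpha(u)-C\delta\|u\|$. To conclude that $\|u\|\le r$, where $r\ge\delta$ may depend on $\alpha$, it therefore suffices to check
$$
\inf_{\|u\|=r}R_\alpha(u)\ge C_*\delta r \tag{S.5}
$$
for a sufficiently large constant $C_*$.

In (b), condition (S.5) follows from (S.4) when $\alpha\ge r$. When $\alpha<r$, inequality (S.3) gives $R_\alpha(rv)\ge rn^{-1}\sum_i\phi_i(z_i^Tv)^2$ for unit $v$, where
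$$
\phi_i(x)=1\{e_i\le\theta r\sqrt L\}\min\{(x-\theta\sqrt L-1)_+,1\}.
$$
On the stated event,
$$
\frac1n\sum_iE\phi_i(Z)^2\ge\delta^\gamma P(Z>\theta\sqrt L+2)=\delta^{\gamma+\theta^2+o(1)}.
$$
Lemma S2(b) now gives $R_\alpha(rv)\ge r\delta^{\gamma+\theta^2+o(1)}$, which implies (S.5).

Taking $r=1$ and $\theta=\gamma=1/2$ in (b) proves $\|u\|\le1$. If $r=C\delta/\bar\alpha^2\le1$ with $C$ large, then (S.4) implies (S.5). This proves (c). $\square$

**Lemma S5.** For measurable sets $J\subset\mathcal A$ and $J'\subset(0,1]$, possibly depending on the errors,
$$
\Pi(\alpha\in J,\ \|u\|\le1\mid Y)\le\nu(J')^{-1}\exp\big[-n\{\inf_JD-\sup_{J'}D-C\delta\}\big].
$$

*Proof.* We have $Q(\alpha,0)=D(\alpha)+m_n+\log2$. In the numerator, $G_\alpha(u)\ge-C\delta$. Restrict the denominator to $\alpha\in J'$ and $\|u\|\le\delta$, where $G_\alpha(u)\le C\delta$ because $\ell_\alpha$ is 2-Lipschitz. The ratio of the two ball volumes is $\delta^{-p}\le e^{n\delta}$. $\square$

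## S.2 Proofs of the Results in Section 3

### S.2.1 Proof of Theorem 1

We work in the extended model, which contains the basic one, and begin with (b).

**Step 1: the error law.** By Lemma S1(c), we can fix $\alpha_0\le1/4$ such that
$$
|B(\alpha)|\le\alpha^2\log(1/\alpha)\quad\text{and}\quad35\sqrt\alpha\log(1/\alpha)\le1\qquad\text{for }\alpha\le\alpha_0. \tag{S.6}
$$
Put $q_0=\frac18\log(1+\alpha_0/4)$. By Lemma S1(b), $N(\alpha)\ge\log2+4q_0$ for $\alpha\ge\alpha_0$.

Let $m'=3q_0/4$ and $h(\sigma)=\log(2\sigma)+m'/\sigma$. Let $h_*$ be the minimum of $h$ over the support of the prior of $\sigma$. The set $\mathcal K=\{h\le h_*+1\}$ is a compact interval $[\sigma_-,\sigma_+]\subset(0,\infty)$ with $m'$ in its interior.

Set $g_0=q_1=1/2$. Given $q_j$, choose $n_j$ and define
$$
g_j=\frac{\sigma_-q_j}{105L_j},\qquad q_{j+1}=\delta_j^3,
$$
where $L_j,\delta_j$ are the values of $L,\delta$ at $n_j$. We take $n_j$ so large that $n_j$ and $L_j$ increase, and
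$$
q_{j+1}\le q_j/4,\qquad q_jL_j\ge j,\qquad\sqrt{n_j}\,q_j\ge j,\qquad\omega_{n_j}\le\sigma_-q_j/420.
$$
We also require $4g_1\le\min(q_0\sigma_-,1)$.

An error has *level* $j$ with probability $q_j$ for $j=0,2,3,\dots$. It has level 1 with the remaining probability, which exceeds $q_1$. Given level $j$, its absolute value is uniform on $[g_j,2g_j]$ and its sign is an independent fair sign. This defines a symmetric density on $[-1,1]$.

**Step 2: the sample.** Let $n=n_k$ with $k\to\infty$, and put $r=g_k/(2\sqrt L)$. Then $r/2\ge\omega_nL^{-3/2}$, so it suffices to show that $\Pi(\|u\|\le r/2\mid Y)\to0$. Note that $r\to0$ and $r\ge cL^{-5/2}$. In particular, $pL=o(n\delta r)$.

By Chebyshev's inequality, each level $1\le j\le k$ contains at least $nq_j/4$ errors of each sign, except with probability $16k/(nq_k)\to0$. The fraction of errors with level above $k$ has mean at most $2\delta^3$, so it is $o_P(\delta^2)$.

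Without an intercept, let $I=\{1,\dots,n\}$. With an intercept, obtain $I$ by deleting $|\sum_i\xi_i|$ level-$k$ indices of the majority sign. This is possible because $|\sum_i\xi_i|=O_P(\sqrt n)=o_P(nq_k)$. In both cases,
$$
\sum_{i\in I}\xi_i\mu=0,\qquad\frac1n\sum_{i\notin I}e_i=o_P(\delta r),\qquad\Big\|\frac1n\sum_{i\notin I}z_i\Big\|=o_P(\delta). \tag{S.7}
$$
When indices are deleted, the second relation uses $g_k/\sqrt n=2\delta r\sqrt{L/p}$ and $\log n=o(p)$. The third holds because its conditional mean square is at most $\kappa p|I^c|/n^2$.

**Step 3: a region of high likelihood.** Put $Q_0(\sigma)=\log(2\sigma)+m_n/\sigma$ and $u_0=r\bar z/\|\bar z\|$. Then
$$
\frac1n\sum_i|e_i-z_i^Tu_0|=m_n-r\|\bar z\|+\frac2n\sum_i(z_i^Tu_0-e_i)_+.
$$
The last term is $o_P(\delta r)$. For levels at most $k$, this follows from $e_i\ge2r\sqrt L$ and Lemma S2(c). For the other levels, it follows from Cauchy–Schwarz and Lemma S2(a).

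Consider the region
$$
\mathcal U=\{\alpha\le\delta^2,\ |\mu|\le\delta^2,\ \|u-u_0\|\le\delta^2\}.
$$
By A5, its reference measure is at least $e^{-CpL}V_p$. By (S.1) and $\rho_\alpha(t)\le|t|+\alpha$,
$$
Q\le Q_0(\sigma)-r\|\bar z\|/\sigma+o_P(\delta r)\qquad\text{on }\mathcal U,\ \sigma\in\mathcal K. \tag{S.8}
$$

**Step 4: the region $\|u\|\le r/2$, $\alpha\le\alpha_0$, $\sigma\in\mathcal K$.** Use $s_\alpha\rho_\alpha(t)\ge t+\chi_\alpha(t)$ for $i\in I$, and discard the other terms of (S.1). By (S.7), for every $\mu$,
$$
Q\ge Q_0(\sigma)-\frac{r\|\bar z\|}{2\sigma}+\Big\{\frac1n\sum_{i\in I}\chi_\alpha(t_i/\sigma)-B(\alpha)\Big\}-o_P(\delta r). \tag{S.9}
$$

Fix $1\le j\le k$. At least $nq_j/4$ level-$j$ indices satisfy $\xi_i\mu\ge0$. Of these, $o_P(nq_k)$ lie outside $I$. By Lemma S2(a), at most $4n\|u\|^2/g_k^2\le n/L=o(nq_k)$ satisfy $|z_i^Tu|>g_k$. Hence at least $nq_j/5$ indices in $I$ have $t_i\le3g_j$. By (S.2) and monotonicity of $\chi_\alpha$,
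$$
\frac1n\sum_{i\in I}\chi_\alpha(t_i/\sigma)\ge\frac{q_j\alpha^2}{5(\alpha+6g_j/\sigma_-)}\ge\alpha^2\min\Big\{\frac{q_j}{35\alpha},3L_j\Big\}.
$$

Suppose $q_{j+1}^2\le\alpha\le q_j^2$. Then $q_j/(35\alpha)\ge\log(1/\alpha)$ by (S.6), and $3L_j=\log(1/q_{j+1}^2)\ge\log(1/\alpha)$. The expression in braces in (S.9) is therefore nonnegative. These intervals cover $[\delta^6,\alpha_0]$. For $\alpha<\delta^6$, the expression is at least $-\delta^6$.

Now compare (S.8) and (S.9) at the same $\sigma$, and integrate over $\mathcal K$. The posterior probability of the present region is at most
$$
\exp\Big\{CpL-\frac{nr\|\bar z\|}{2\sigma_+}+o_P(n\delta r)\Big\}.
$$
This tends to zero because $\|\bar z\|\ge c\delta$.

**Step 5: the rest of $\{\|u\|\le r/2\}$.** Keep only the level-0 indices, deleting $O_P(\sqrt n)$ of them to balance their signs. Applying $\ell_\alpha(t)\ge t-1$ to these terms gives, for every $\mu$,
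$$
Q\ge\log(2\sigma)+\frac{m'-o_P(1)}\sigma+\{N(\alpha)-\log2\}-q_0-o_P(1).
$$
The sum of the first two terms is $h(\sigma)-o_P(1)$ on $\mathcal K$. It decreases to the left of $\mathcal K$ and increases to the right, so outside $\mathcal K$ it is at least $h_*+1-o_P(1)$. Thus, for $\sigma$ in the support of its prior,
$$
Q\ge h_*+3q_0-o_P(1)\qquad\text{if }\alpha>\alpha_0\text{ or }\sigma\notin\mathcal K.
$$

On the other hand, $m_n\le m'+2g_1+o_P(1)$. By (S.8), $Q\le h_*+2q_0$ on $\mathcal U$ whenever $h(\sigma)<h_*+q_0$. This set of scales has positive prior probability. The remaining region therefore has posterior probability at most $\exp(CpL-nq_0/2)\to0$. This proves (b).

For (a), keep only levels 0 and 1, with probabilities $q_0$ and $1-q_0$. Take $k=1$ and $n_1=n$, and retain $q_1=1/2$ and $q_2=\delta^3$ as numerical parameters. Steps 2–5 used $k\to\infty$ only to ensure that $q_kL\to\infty$, $\sqrt n\,q_k\to\infty$ and $k/(nq_k)\to0$. These still hold, and now $r/2=\sigma_-L^{-3/2}/840$. $\square$

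### S.2.2 Proof of Theorem 2

**(a)** Apply Lemma S4(b) with
$$
r=\frac{g+\eta}{\sqrt L},\qquad\theta=\frac{g+\eta/2}{g+\eta},\qquad\gamma=\frac{1-\theta^2}2.
$$
By the ergodic theorem, $F_n(g+\eta/2)$ has a positive limit, so the required event has probability tending to one.

**(b)** Let $r=\eta L^{-3/2}$ and $t=\eta/(2L)$. On the event $F_n(t)\ge\delta^{1/2}$, apply Lemma S4(b) with $\theta=\gamma=1/2$.

On the complementary event, let $J'=[\delta^{1/4},2\delta^{1/4}]$ and $T_n=n^{-1}\sum_{i:e_i>t}e_i^{-1}$. For $\alpha\in J'$, equations (3) and (S.2) and Lemma S1(c) give
$$
D(\alpha)\le\frac{\alpha^2}2\{m_n+2T_n+C-L/8\}. \tag{S.10}
$$
For every $a>0$,
$$
T_n\le\frac1a+\frac{2L}\eta\{F_n(a)-F_n(0)\}.
$$
Under A3, letting $n\to\infty$ and then $a\to0$ shows that $T_n=o_P(L)$. A finite mean gives $m_n=O_P(1)$. In the bounded case with $\eta=40$, we have $m_n\le1$ and $2T_n\le2/t=L/10$. In either case, (S.10) implies $\sup_{J'}D\le-\delta^{1/2}$.

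On $J=(0,\delta^{1/3}]$ we have $D\ge-B\ge-C\delta^{2/3}L$. Since $\nu(J')\ge e^{-CL}$, Lemmas S5 and S4(c) show that $\alpha>\delta^{1/3}$ a posteriori. Lemma S4(c) then gives $\|u\|\le C\delta^{1/3}\le r$.

**(c)** Summability of the mixing coefficients gives $\operatorname{Var}F_n(t)\le C/n$. By Chebyshev's inequality, $F_n(t)\ge ct$ at all points $t=2^j\delta\le1$, $j\ge0$, except with probability $C/p$.

At each of these at most $L$ points, apply Lemma S2(b) with $\phi_i(x)=1\{e_i\le t\}\min\{(x-3)_+,1\}$. Since $\delta\sqrt L=o(\sqrt\delta)$, monotonicity in $t$ yields
$$
\frac1n\#\{i:e_i\le t,\ z_i^Tv\ge3\}\ge ct\qquad\text{for all }t\in[\delta,1],\ \|v\|=1.
$$

Let $r\in[\delta,1]$, $\alpha\le1$ and $t=\max(\alpha,r)$. If $0\le e\le t$ and $w\ge3r$, then $\Delta_\alpha(e,w)\ge cr^2/t$. For $\alpha\le r$, this follows from (S.3). For $\alpha>r$, it follows from $\ell_\alpha''\ge c/\alpha$ on $[-3\alpha,3\alpha]$.

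Hence $R_\alpha(rv)\ge cr^2$. The same bound holds for $\alpha>1$ by (S.4). Condition (S.5) is therefore satisfied with $r=C\delta$ and $C$ large. $\square$

### S.2.3 Proof of Theorem 3

**Step 1: a lower bound given $\alpha$.** This step does not use A5. Fix $\theta\in(0,1)$ and put $\theta'=(1+\theta)/2$.

Let $\alpha\le1$ and $e\ge g$. The quantity $|\ell_\alpha'(e)-\ell_\alpha'(e-x)|$ is at most $C_\theta\alpha^2|x|$ when $x\le\theta'g$, and it is always at most 4. Hence $\Delta_\alpha(e,w)\le C_\theta\alpha^2w^2+4(w-\theta'g)_+$. Since $\theta'/\theta>1$, Lemma S2(a) and (c) give
$$
R_\alpha(u)\le C_\theta\alpha^2\|u\|^2+o_P(\delta)\|u\|\qquad\text{for }\|u\|\le\theta g/\sqrt L.
$$

The weights $1-e_i/\rho_\alpha(e_i)$ increase in $\alpha$ and are at most $\alpha^2/(2g^2)$. By Lemma S2(d),
$$
\sup_{\alpha\le\alpha_1}\|S_\alpha/s_\alpha-\bar z\|\le C\alpha_1^2\delta.
$$
For a small constant $\alpha_1$, it follows that $\|S_\alpha\|\ge c\delta$ on $(0,\alpha_1]$.

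Let $\alpha\le\alpha_1$ and $0<r\le\theta g/\sqrt L$. Bounding $\min G_\alpha$ by the value at $rS_\alpha/\|S_\alpha\|$, Lemma S4(a) gives, a posteriori,
$$
-\{\|S_\alpha\|+o(\delta)\}\|u\|\le G_\alpha(u)\le-\{\|S_\alpha\|-o_P(\delta)\}r+C_\theta\alpha^2r^2+2\delta^2.
$$
Therefore, simultaneously for all such $r$,
$$
\|u\|\ge\{1-o_P(1)\}r-C_\theta\alpha^2r^2/\delta-C\delta. \tag{S.11}
$$
Take $\theta=1/2$ and $r=\min\{\delta/(4C_{1/2}\alpha^2),g/(2\sqrt L)\}$. After decreasing $\alpha_1$ if necessary, $C\delta\le r/4$, so $\|u\|\ge r/3$.

If $\alpha\in\mathcal A$ and $\alpha>\alpha_1$, then $\ell_\alpha''\le s_\alpha/\alpha\le C$. Thus $|G_\alpha|\le C\delta^2$ on the ball of radius $\delta$. The conditional posterior probability of $\|u\|\le c\delta$ is then at most $c^pe^{2Cp}$, which tends to zero for small $c$. Combining the two cases,
$$
\|u\|\ge c\min\{\delta/\bar\alpha^2,L^{-1/2}\}\quad\text{a posteriori}. \tag{S.12}
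$$

**Step 2: an upper bound for $\alpha$.** Put $a_n=\max\{e^{-m_n},\delta^{1/2}L^{1/8}\}$. We show that $\bar\alpha\le C_1a_n$ a posteriori, for a large constant $C_1$. This is immediate if $C_1a_n\ge1$. Otherwise $m_n\ge\log C_1$, and Lemma S3 gives $\mathcal A=(0,A]$.

For $\alpha'\le1$, equations (3) and (S.2) give
$$
D(\alpha)-D(\alpha')\ge(s_\alpha-s_{\alpha'})m_n-B(\alpha)-C\alpha'. \tag{S.13}
$$
Take $\alpha\in J=[C_1a_n,A]$ and $\alpha'\in J'=(0,\delta^2]$. Then $\log(C_1/\alpha)\le\min(m_n,L)$. Moreover, $s_\alpha-1=\alpha^2/(1+s_\alpha)$, so Lemma S1(c) gives $(s_\alpha-1)\log(1/\alpha)-B(\alpha)=O(\alpha^2)$ on $(0,A]$. Replacing $m_n$ by $\log(C_1/\alpha)$ in (S.13), we obtain
$$
D(\alpha)-D(\alpha')\ge\alpha^2\Big\{\frac{\log C_1}{1+s_A}-C\Big\}-C\delta^2\ge\delta L^{1/4}
$$
for large $C_1$. Lemmas S5 and S4(c), together with A5, prove the claim.

**Step 3: a lower bound for $\alpha$.** Suppose that $a_n=e^{-m_n}$. For $\alpha\le a_n$, we have $\alpha^2m_n\le1$ and $\chi_\alpha(e_i)\le\alpha^2/(2g)$. Hence
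$$
D(\alpha)=\frac{\alpha^2}2\{\log(\alpha/a_n)+O(1)\}.
$$
Choose a small $c_2$ such that $D\le-c_2^2a_n^2$ on $J'=[c_2a_n,2c_2a_n]$. Then choose a small $c_3$ such that $D\ge-c_2^2a_n^2/2$ on $J=(0,c_3a_n]$. We have $a_n^2\ge\delta L^{1/4}$ and $\nu(J')\ge e^{-CL}$. By Lemmas S5 and S4(c), $\alpha>c_3a_n$ a posteriori on this event.

**Step 4: conclusion.** Step 2 and (S.12) give $\|u\|\ge cr_n^*$. Theorem 2(a) gives $\|u\|\le2g/\sqrt L$. If $a_n=e^{-m_n}$, then Step 3 and Lemma S4(c) also give $\|u\|\le Ce^{2m_n}\delta$. Otherwise $e^{2m_n}\delta\ge L^{-1/4}$, so $r_n^*=L^{-1/2}$. In both cases $\|u\|\le Cr_n^*$.

Finally, suppose $e^{2m_n}\delta\sqrt L\to\infty$ in probability. Then $a_n^2=o_P(\delta\sqrt L)$. Step 2 and (S.11), with $r=\theta g/\sqrt L$, yield $\sqrt L\|u\|\ge\theta g-o_P(1)$. Since $\theta<1$ is arbitrary, Theorem 2(a) completes the proof. $\square$

### S.2.4 Proof of Corollary 1

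If $\lambda>1$, then $m_n$ converges to a finite constant.

If $\lambda=1$, truncate the errors at $an$. The probability that any error exceeds this value is at most $g/a$. The average of $e_i1\{e_i\le an\}$ has mean $g\log(an/g)$ and variance at most $ga$. Thus $m_n=g\log n+O_P(1)$.

If $\lambda<1$, then $\max_ie_i\ge n^{(1+1/\lambda)/2}$ with probability tending to one, so $m_n/\log n\to\infty$ in probability.

Substitute these estimates and $L=(1-b)\log n+O(1)$ into Theorem 3. $\square$

### S.2.5 Proof of Theorem 4

Part (a) follows from Lemma S4(c).

For (b), define the finite numbers
$$
b_n=\delta^{-1}\big\{n-\log\nu((0,\delta])\big\}.
$$
Put $U_1=1$, and $U_j=1+\max_{n\le4^j}nb_n$ for $j\ge2$. With probability $2^{-j}$, let $|\epsilon_1|$ be uniform on $[U_j,U_j+1]$, and attach an independent fair sign. Then $g=1$.

If $4^{j-1}<n\le4^j$, the sample misses component $j$ with probability at most $\exp(-2^{j-2})$. Hence $m_n\ge b_n$ with probability tending to one. In particular, $\mathcal A=(0,A]$.

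Take $J=[\delta^{1/2},A]$ and $J'=(0,\delta]$. By (S.13),
$$
\inf_JD-\sup_{J'}D\ge\delta m_n/4-C.
$$
By the choice of $b_n$, Lemmas S5 and S4(c) give $\alpha^2\le\delta$ a posteriori. Inequality (S.11), with $r=\theta/\sqrt L$, then gives $\sqrt L\|u\|\ge\theta-o_P(1)$ for every $\theta<1$. Theorem 2(a) supplies the matching upper bound. $\square$
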